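# A SYMMETRIC RATE MATRIX: SIMPLIFYING THE DASH-LISTA RECOVERY PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recovery guarantee for an unfolded solver with memory must control two thresholding steps and a growing history of increments. The conditional CP bound of DASH-LISTA does so with a rate defined as the larger root of a quadratic. We give a shorter proof with the same conclusions and constants. One threshold estimate covers both proximal steps, and one set inclusion propagates support and error together. The accumulated history then becomes the second coordinate of a recursion governed by a symmetric $2\times2$ matrix $Q$. The rate is the norm of $Q$, and the small-gain hypothesis is $\det(I-Q)>0$. This removes the case analysis for the root, the rate induction over all earlier layers and the geometric series. The same proof admits a smaller second threshold and layer-dependent rates.

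## 1 INTRODUCTION

Unfolded soft-thresholding networks recover sparse signals at a linear rate when their weights and thresholds satisfy coherence conditions (Chen et al., 2018). Hybrid-ISTA retains such a guarantee after inserting an arbitrary network and a second proximal step (Zheng et al., 2023). DASH-LISTA adds a correction computed from earlier increments (Anonymous, 2026), so each new error can depend on every previous one.

We take the main theorem of that paper to be its Theorem 14, the conditional bound for the coupled-weight (CP) solver. Of its three numbered theorems, this one derives sparse recovery from conditions on the sensing matrix. The other two take a one-step contraction or sensitivity estimate as a hypothesis.

The original proof, in its Appendix AL, treats support and error separately for each proximal step and obtains a convolution inequality. It then locates a root of a quadratic in two cases. Finally, it verifies the rate by strong induction, a geometric series and an identity for the root. We state the theorem in Section 3 and prove it in Section 4, using only elementary inequalities and basic facts about symmetric $2\times2$ matrices.

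Contributions. **The rate as a matrix norm.** After one rescaling, the error and its history contract in the Euclidean norm at every layer. The quadratic, the location of its root and the small-gain condition are all read from one matrix. **One estimate for both branches.** Charging an input for its off-support mass makes the two proximal steps instances of the same lemma. **Extensions from the same proof.** The second threshold may tend to zero, and layerwise rates multiply.

## 2 Related work

**Thresholding under coherence.** Our coordinate estimates are standard. They underlie the analyses of LISTA-CP and ALISTA (Chen et al., 2018; Liu et al., 2019), and Melnyk & Neumayer (2026) give a recent exposition of the former. Jiao et al. (2017) already propagate support and error in a single implication for memoryless thresholding with continuation. Lemma 4 arranges these estimates so that its input need not be sparse.

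**Hybrid updates and memory.** Controlling a free network through the ratio of two thresholds is due to Zheng et al. (2023). HyperLISTA analyzes heavy-ball momentum in a different update (Chen et al., 2021). The theorem below, its memory contract and its scalar error recursion are due to Anonymous (2026), whose proof is the only earlier one we know. We rederive that recursion and replace the argument that solves it.

**Positive systems and delay inequalities.** Stable nonnegative matrices admit diagonal quadratic Lyapunov functions (see Rantzer, 2012, Proposition 2). Storing an exponential sum as a state and symmetrizing by diagonal scaling are also classical devices. Our observation is that here they produce exactly the stated rate and prefactor. The finite-tap bound in Appendix A is a discrete Halanay inequality (Liz et al., 2003). None of these results is invoked in our proofs.

## 3 The DASH-LISTA recovery theorem

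### 3.1 The update and its memory

Let $A\in\mathbb R^{M\times N}$ and $y=Ax^\star$. With the coordinatewise map $\mathrm{soft}_\theta(z)=\mathrm{sign}(z)\max\{|z|-\theta,0\}$, write

$$T_{W,\theta}(u)=\mathrm{soft}_\theta\big(u+W^\top(y-Au)\big).$$

Starting from $x_0=0$, layer $k$ computes

$$\begin{aligned}
v_k&=T_{\overline W_k,\theta_{1,k}}(x_k), & r_k&=v_k-x_k,\\
m_k&=\mathcal M_k(r_0,\dots,r_k), & \widehat v_k&=v_k+\gamma_km_k,\\
u_k&=\widehat v_k+\mathrm{DNN}_k(\widehat v_k), & w_k&=T_{\widehat W_k,\theta_{2,k}}(u_k),\\
x_{k+1}&=\alpha_kw_k+(1-\alpha_k)\widehat v_k.
\end{aligned}\tag{1}$$

The maps $\mathrm{DNN}_k$ are arbitrary. All statements refer to a fixed horizon, finite or infinite.

**Definition 1** (Memory contract)**.** The memory satisfies the contract with constants $C_m\ge0$ and $0\le\tau<1$ if $m_{k,i}=0$ whenever $r_{0,i}=\dots=r_{k,i}=0$, and

$$\|m_k\|_1\le C_m\sum_{t=0}^k\tau^{k-t}\|r_t\|_1\qquad(\text{with }0^0=1).\tag{2}$$

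### 3.2 Assumptions and statement

**Assumption 2** (Sparse-recovery setting)**.** Fix an integer $2\le s\le N$ and $0<B_x<\infty$. Let $\mathcal X$ be the class of signals with exactly $s$ nonzero entries, each of magnitude at most $B_x$. Every weight $W\in\{\overline W_k,\widehat W_k\}$ satisfies

$$(W^\top A)_{ii}=1,\qquad |(W^\top A)_{ij}|\le\mu\quad(i\ne j).\tag{3}$$

Run Eq. (1) on each signal's own observations and put $E_k=\sup_{x^\star\in\mathcal X}\|x_k-x^\star\|_1$. All suprema are assumed finite, and the thresholds are

$$\theta_{1,k}=\mu E_k,\qquad \theta_{2,k}=\sup_{x^\star\in\mathcal X}\Big(\mu\|u_k-x^\star\|_1+\frac{\mu s}{s-1}\|u_k\|_1\Big).\tag{4}$$

The memory satisfies Definition 1, and

$$0\le\gamma_k\le\overline\gamma,\qquad 0\le\alpha_k\le1,\qquad \alpha_k\theta_{2,k}\le(1-\alpha_k)\theta_{1,k}.\tag{5}$$

The original setting also takes $\mu$ to be the least constant attainable in Eq. (3), and sets $\alpha_k=0$ when both thresholds vanish. Neither restriction is needed. Define

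$$a=2\mu(2s-1),\qquad \eta_v=1+a/2,\qquad \Gamma=\overline\gamma C_m\eta_v.$$

**Theorem 3** (Conditional CP bound; Anonymous, 2026, Theorem 14)**.** *Under Assumption 2, the vectors $x_k$, $v_k$ and $w_k$ vanish outside $\operatorname{supp}(x^\star)$ for every $x^\star\in\mathcal X$. Suppose $\Gamma>0$ and $(1-a)(1-\tau)>\Gamma$. Then the larger root $\rho$ of*

$$\rho^2-(a+\Gamma+\tau)\rho+a\tau=0\tag{6}$$

*satisfies $\tau<\rho<1$, and*

$$\|x_k-x^\star\|_2\le E_k\le sB_x\rho^k.$$

*When the feedback $\gamma_km_k$ is identically zero, $E_{k+1}\le aE_k$.*

## 4 How error and history contract together

Fix $x^\star\in\mathcal X$ with support $S$, and let

$$K=\{d\in\mathbb R^N:\ \operatorname{supp}(d)\subseteq S,\ \|d\|_1\le1\}.$$

Membership in $bK$ records both a support constraint and an $\ell_1$ bound $b$. These bounds add under sums and differences.

### 4.1 One estimate for both proximal steps

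**Lemma 4** (Thresholded error)**.** *If $W$ satisfies Eq. (3), $u\in\mathbb R^N$ and*

$$\theta\ge\mu\|u-x^\star\|_1+\frac{\mu}{s-1}\|u_{S^c}\|_1,\tag{7}$$

*then $T_{W,\theta}(u)-x^\star\in(2s-1)\theta K$.*

*Proof.* Put $e=u-x^\star$ and $\zeta=(I-W^\top A)e$, so that $T_{W,\theta}(u)=\mathrm{soft}_\theta(x^\star+\zeta)$. By Eq. (3), $|\zeta_i|\le\mu(\|e\|_1-|e_i|)\le\theta$, so the output vanishes outside $S$. Thresholding moves each coordinate by at most $\theta$, and $e_{S^c}=u_{S^c}$. The $\ell_1$ error is therefore at most

$$\sum_{i\in S}(\theta+|\zeta_i|)\le s\theta+\mu(s-1)\|e\|_1+\mu\|u_{S^c}\|_1\le(2s-1)\theta.\qquad\square$$

### 4.2 Proof of Theorem 3

**One layer.** Let $h_0=0$ and $h_{k+1}=E_k+\tau h_k$, so that $h_{k+1}=\sum_{t\le k}\tau^{k-t}E_t$. Suppose $x_0,\dots,x_k$ are supported in $S$, as holds for $k=0$. By Eq. (4), Lemma 4 applies to each of these inputs and to $u_k$. Since $\alpha_k\theta_{2,k}\le\theta_{1,k}$, it gives

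$$v_t-x^\star\in\tfrac a2E_tK\quad(t\le k),\qquad \alpha_k(w_k-x^\star)\in\tfrac a2E_kK.$$

Hence $r_t\in\eta_vE_tK$, and the memory contract gives $\gamma_km_k\in\Gamma h_{k+1}K$. Adding the three contributions,

$$x_{k+1}-x^\star=\alpha_k(w_k-x^\star)+(1-\alpha_k)(v_k-x^\star+\gamma_km_k)\in(aE_k+\Gamma h_{k+1})K.\tag{8}$$

By induction every $x_k$ is supported in $S$, and by Lemma 4 so are $v_k$ and $w_k$. Taking the supremum over signals gives $E_{k+1}\le aE_k+\Gamma h_{k+1}$. The last term is absent when the feedback is zero.

**The rate.** Put $z_k=(E_k,\sqrt{\Gamma\tau}\,h_k)^\top$ and $g=(\sqrt\Gamma,\sqrt\tau)^\top$. The recursions for $E_k$ and $h_k$ say that, entrywise,

$$0\le z_{k+1}\le Qz_k,\qquad Q=\begin{pmatrix}a+\Gamma&\sqrt{\Gamma\tau}\\ \sqrt{\Gamma\tau}&\tau\end{pmatrix}=\begin{pmatrix}a&0\\0&0\end{pmatrix}+gg^\top.\tag{9}$$

The matrix $Q$ has trace $a+\Gamma+\tau$ and determinant $a\tau$, so Eq. (6) is its characteristic equation. Since $Q\succeq gg^\top\succeq0$, we have $\|Q\|_2=\rho\ge\Gamma+\tau>\tau$. Thus $\|z_{k+1}\|_2\le\rho\|z_k\|_2$, and

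$$\|x_k-x^\star\|_2\le E_k\le\|z_k\|_2\le\rho^k\|z_0\|_2=sB_x\rho^k.$$

Finally, $I-Q$ has the positive diagonal entry $1-\tau$ and the positive determinant $(1-a)(1-\tau)-\Gamma$. It is therefore positive definite, so $\rho<1$. $\square$

### 4.3 What the proof removes

Table 1: The two proofs of Theorem 3. Equation numbers in the middle column refer to Anonymous (2026).

| Task | Original proof | Present proof |
|---|---|---|
| Proximal steps | Support and error calculations for each branch, Eqs. (59), (60), (62) | One lemma for both branches |
| Memory and mixture | A support pass, then an error pass, Eqs. (61), (63) | One inclusion |
| $\tau<\rho<1$ | Signs of the quadratic, with separate cases $\tau>0$ and $\tau=0$ | $gg^\top\preceq Q\prec I$ |
| Geometric decay | Strong induction, a geometric series and a root identity, Eq. (64) | $\lVert Q\rVert_2=\rho$ |

The original decay argument divides by $\rho-\tau$, so it must locate the root first and exclude degenerate cases. Equation (9) gives $E_k\le sB_x\rho^k$ for all $\Gamma\ge0$, and the small-gain hypothesis serves only to make $\rho<1$.

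## 5 Consequences of the same argument

The results in this section are not needed for Theorem 3.

### 5.1 A smaller second threshold

Since $\|u_k-x^\star\|_1+\|u_k\|_1\ge\|x^\star\|_1$, Eq. (4) forces $\theta_{2,k}\ge\mu sB_x$. For $\mu>0$, the mixing rule then gives $\alpha_k\le E_k/(sB_x)\le\rho^k$. The weight of the network branch must therefore decay geometrically, however accurate the network is. Lemma 4 avoids this restriction.

**Corollary 5** (Error-proportional threshold)**.** *Theorem 3 remains true with*

$$\theta_{2,k}=\frac{\mu s}{s-1}U_k,\qquad U_k=\sup_{x^\star\in\mathcal X}\|u_k-x^\star\|_1.$$

*If $U_k\le LE_k$ for a constant $L\ge0$, the constant weight $\alpha_k=(s-1)/(s-1+sL)$ satisfies Eq. (5).*

*Proof.* Section 4.2 uses $\theta_{2,k}$ only through Eqs. (5) and (7). The latter holds because $\|(u_k)_{S^c}\|_1\le\|u_k-x^\star\|_1$. For the last claim, $\theta_{2,k}\le\frac{sL}{s-1}\theta_{1,k}$ and $\alpha_k\frac{sL}{s-1}=1-\alpha_k$. $\square$

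### 5.2 Support selection and layer-dependent rates

With support selection, some entries of magnitude above the threshold bypass shrinkage, and all other entries are soft-thresholded. Let $\psi_{v,k}$ be the least number of bypassed support coordinates in the first step of layer $k$, over all signals in $\mathcal X$. Let $\psi_k$ be the corresponding minimum over both steps. Set

$$a_k=2\mu(2s-1-\psi_k),\qquad \Gamma_{\rm ss}=\overline\gamma C_m\max_t\big[1+\mu(2s-1-\psi_{v,t})\big].$$

**Corollary 6** (Layerwise rates)**.** *Under Assumption 2 with support selection, the support conclusion of Theorem 3 holds and*

$$E_k\le sB_x\prod_{t<k}\rho_t,$$

*where $\rho_t$ is the larger root of Eq. (6) with $(a,\Gamma)$ replaced by $(a_t,\Gamma_{\rm ss})$.*

*Proof.* Entries of magnitude at most $\theta$ are still set to zero. Each bypassed coordinate saves one $\theta$ in the sum in Lemma 4. Hence Eqs. (8) and (9) hold at layer $k$ with $(a_k,\Gamma_{\rm ss})$. The scaling $\sqrt{\Gamma_{\rm ss}\tau}$ in $z_k$ is common to all layers, so $\|z_{k+1}\|_2\le\rho_k\|z_k\|_2$. $\square$

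The matrix $Q$ increases with $a$ in the semidefinite order. Replacing each $a_t$ by $\max_ta_t$ therefore recovers the constant-rate bound of Anonymous (2026, Corollary 17).

## 6 Discussion and conclusion

The DASH-LISTA rate is the norm of a rank-one perturbation of the memoryless factor $\mathrm{diag}(a,0)$. This description replaces the original rate argument, while the threshold lemma removes the duplication between branches. The original proof is already elementary, so the saving lies in the number of steps and in explaining where the constants come from.

The scope of the guarantee is unchanged. It assumes noiseless observations and oracle thresholds, and contraction requires $2\mu(2s-1)<1$. It does not certify trained checkpoints or show that memory accelerates recovery. We claim no simplification of the regional certificate in Theorem 8 of Anonymous (2026).

## AI USE STATEMENT

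An AI system produced the proofs and text. The proofs have not been formally verified, and no claim relies on numerical computation.

## REFERENCES

Anonymous. DASH-LISTA: Disentangling history feedback in Hybrid-ISTA networks. Under review at ICLR 2027, 2026.

Xiaohan Chen, Jialin Liu, Zhangyang Wang, and Wotao Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. In *Advances in Neural Information Processing Systems*, 2018. arXiv:1808.10038.

Xiaohan Chen, Jialin Liu, Zhangyang Wang, and Wotao Yin. Hyperparameter tuning is all you need for LISTA. In *Advances in Neural Information Processing Systems*, 2021. arXiv:2110.15900.

Yuling Jiao, Bangti Jin, and Xiliang Lu. Iterative soft/hard thresholding with homotopy continuation for sparse recovery, 2017. arXiv:1704.03121.

Jialin Liu, Xiaohan Chen, Zhangyang Wang, and Wotao Yin. ALISTA: Analytic weights are as good as learned weights in LISTA. In *International Conference on Learning Representations*, 2019.

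Eduardo Liz, Anatoli Ivanov, and Juan Bosco Ferreiro. Discrete Halanay-type inequalities and applications. *Nonlinear Analysis*, 55, 2003.

Oleh Melnyk and Sebastian Neumayer. Data-driven regularization for inverse problems, 2026. arXiv:2610.40048.

Anders Rantzer. Distributed control of positive systems, 2012. arXiv:1203.0047.

Ziyang Zheng, Wenrui Dai, Duoduo Xue, Chenglin Li, Junni Zou, and Hongkai Xiong. Hybrid ISTA: Unfolding ISTA with convergence guarantees using free-form deep neural networks. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 45(3):3226–3244, 2023. arXiv:2204.11640.

## A THE FINITE-TAP ENVELOPE

The main text of Anonymous (2026) uses a companion bound for finitely many taps, its Theorem 6. We include it for completeness. One Halanay comparison serves for both inductions in the original proof, and we claim no new idea here.

**Proposition 7** (Finite-tap envelope)**.** *Let $\xi_{k+1}=\mathcal B_k(\xi_k,d_k)$, $e_k=\|\xi_k-\xi^\star\|$ and $J_k=\min(J,k+1)$ for an integer $J\ge1$. Suppose that, with nonnegative constants,*

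$$\begin{aligned}
\|\mathcal B_k(\xi_k,0)-\xi^\star\|&\le qe_k+\epsilon_B, & \|\xi_{k+1}-\mathcal B_k(\xi_k,0)\|&\le L_d\|d_k\|,\\
\|d_k\|&\le G\max_{0\le j<J_k}\|r_{k-j}\|, & \|r_k\|&\le C_re_k+\nu_r.
\end{aligned}$$

*Put $a_G=L_dGC_r$ and $\eta=\epsilon_B+L_dG\nu_r$. For a sequence $p$, define*

$$F_k(p)=qp_k+a_G\max_{0\le j<J_k}p_{k-j}+\eta.$$

*Then $e_{k+1}\le F_k(e)$ and $e_k\le b_k$, where $b_0=e_0$ and $b_{k+1}=F_k(b)$. If $a_G>0$ and $q+a_G<1$, the equation $\lambda^J-q\lambda^{J-1}-a_G=0$ has a unique root $\lambda\in(q,1)$, and*

$$e_k\le e_0\lambda^k+\frac{\eta}{1-q-a_G}.\tag{10}$$

*If $a_G=0$ and $q<1$, then $e_k\le q^ke_0+\eta(1-q^k)/(1-q)$.*

*Proof.* The triangle inequality and the four hypotheses give $e_{k+1}\le F_k(e)$. Each $F_k$ is monotone, so induction gives $e\le p$ whenever $p_0\ge e_0$ and $p_{k+1}\ge F_k(p)$. This applies to $p=b$, which equals the last stated bound when $a_G=0$ and $q<1$.

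Now let $a_G>0$ and $q+a_G<1$. The root equation reads $q/\lambda+a_G/\lambda^J=1$. On $(q,1]$ its left side decreases strictly from above $1$ to $q+a_G<1$, so there is exactly one root. Let $p_k$ be the right side of Eq. (10), for all $k\in\mathbb Z$. This sequence is nonincreasing, has $p_0\ge e_0$ and satisfies

$$p_{k+1}=qp_k+a_Gp_{k-J+1}+\eta\ge F_k(p).$$

The same comparison gives Eq. (10). $\square$
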